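# Optimal sampling-based propagation of probability boxes through neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability boxes (p-boxes) describe inputs whose distributions are only partly known. Chwiałkowski, Goubault and Putot showed that the output laws of an $L$-Lipschitz network with $n$ independent inputs can be approximated within $nL\varepsilon$ by sampling every combination of laws from $\varepsilon$-coverings of the input p-boxes. For non-parametric p-boxes this takes $\exp(\Omega(n/\varepsilon))$ network evaluations.

We determine, up to a polynomial factor, the least number of evaluations that achieves the same error. It is a fractional covering number of the input set. The upper bound includes the sampling error and allows any given copula, or completely unknown dependence. The lower bound holds for each input set and against all adaptive randomised algorithms. For p-boxes of mean area $A$ joined by a given copula, the fractional covering number is at most $e\sqrt n\,(A/(2e\varepsilon))^n e^{2n\varepsilon/A}$, which is sharp up to the factor $e\sqrt n$. For independent copies of any p-box we find its exact exponential growth rate.

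**Keywords:** Probability boxes · Neural network verification · Query complexity.

## 1 Introduction

The safety of a neural network often has to be assessed without an exact model of its inputs. Deterministic verification describes the inputs by a set. Probabilistic verification describes them by a distribution and bounds the output distribution, as in [15]. A p-box [9] combines the two views by admitting a family of cumulative distribution functions (CDFs) between two boundary functions.

Goubault and Putot [12] propagate p-boxes through ReLU networks using zonotopic Dempster–Shafer structures. Pifarre-Esquerda, Goubault and Putot [18] extend set-based propagation to imprecise copulas. These methods give sound enclosures, which may be conservative. Figueiredo et al. [11] use quantisation to enclose the image of a Wasserstein ball in another such ball.

The closest work to ours is that of Chwiałkowski, Goubault and Putot [7], who approximate the individual output laws. Their Theorem 1 states that $\varepsilon$-coverings $\hat{\mathcal X}_1,\dots,\hat{\mathcal X}_n$ of independent inputs yield $nL\varepsilon$-coverings of the marginal output sets, before sampling error is added. Their algorithm, which we call the *product algorithm*, draws $s$ samples for each of the $\prod_i|\hat{\mathcal X}_i|$ combinations. They leave open how to remove independence and how to lower this cost.

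Reusing one sample for many distributions is an established technique in imprecise probability [10,21], as is sampling random intervals [14]. The sample size of importance sampling for one target is studied in [5], and the best proposal for several expectations in [4]. Optimal rates for smooth parametric integration in fixed dimension are given in [13]. To our knowledge, the optimal number of evaluations for propagating a given p-box has not been determined.

In this work we show that, up to a polynomial factor, this number is $M(n\varepsilon)$: the least mass of a measure that dominates an $n\varepsilon$-approximation of every admissible input law. Table 1 summarises the consequences. Our results count network evaluations. Section 5 shows that running time cannot obey the same bound unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Table 1.** Evaluations for error $nL\varepsilon$, omitting polynomial factors.

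| Inputs | Product algorithm [7] | This work |
|---|---|---|
| Independent | $\prod_i\lvert\hat{\mathcal X}_i\rvert$ | $M(n\varepsilon)$, optimal |
| Any given copula, or unknown dependence | not treated | $M(n\varepsilon)$, optimal |
| Independent, non-parametric, area $A$ | $\exp(\Omega(n/\varepsilon))$ | at most $(A/(2e\varepsilon))^ne^{2n\varepsilon/A}$ |
| Independent Gaussians, means in a range of length $\Delta$ | $\lceil\Delta/(2\varepsilon)\rceil^n$ | at most $(1+\Delta/(\sigma\sqrt{2\pi}))^n$ |

Several ideas come from elsewhere. Fractional coverings and their duality appear in convex geometry [2], and a related number characterises learnability of bandit problems [6]. At radius zero, $M$ is Shtarkov's sum [19]. Proving lower bounds with a random hidden function goes back to Bakhvalov [3]. The proof of Theorem 3 follows the pattern of rate-distortion and resolvability theorems [8,20].

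### 1.1 Notation

- $\|\cdot\|$ is the $\ell_1$ norm. Lipschitz constants and distances to sets refer to it. Logarithms are natural, and $x_+=\max(x,0)$.
- $|\nu|$ is the mass of a measure $\nu$, and $\delta_x$ is a point mass. We write $P\le\nu$ if $P(S)\le\nu(S)$ for all Borel sets $S$.
- $\varphi P$ is the image of $P$ under a map $\varphi$, and $P^{(i)}$ is its $i$-th marginal. A law $P$ on $\mathbb R$ has CDF $F_P$ and quantile function $q_P$.
- $W(P,Q)=\min\mathbb E\|\mathbf X-\mathbf Y\|$, over couplings of $P$ and $Q$, is the Wasserstein distance.

We use standard properties of $W$. It is a jointly convex metric. An $L$-Lipschitz map increases it by a factor of at most $L$. On $\mathbb R$ it equals $\int|F_P-F_Q|=\int_0^1|q_P-q_Q|$ and bounds the difference of the means.

## 2 Problem Statement

Let $f:\mathbb R^n\to\mathbb R^m$ be a ReLU network with Lipschitz constant at most $L$. Input $i$ is described by a non-empty set $\mathcal X_i$ of laws whose CDFs lie between two CDFs $\underline F_i\le\overline F_i$. The p-box $\mathcal X_i$ is *non-parametric* if it contains all such laws. Other subsets, such as parametric families, are allowed too. We assume that the boundary laws have finite means, which is the tail condition of [7, Appendix B].

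**Definition 1 (Input set).** The input set $\mathcal X$ is one of the following.

- *Known copula.* A random vector $\mathbf U$ with uniform marginals on $(0,1)$ is given. Then $\mathcal X$ consists of the laws of $(q_{P_1}(U_1),\dots,q_{P_n}(U_n))$ with $P_i\in\mathcal X_i$. Independent $U_i$ give the setting of [7].
- *Unknown dependence.* $\mathcal X$ consists of all laws $P$ with $P^{(i)}\in\mathcal X_i$ for every $i$.

The marginal output sets are $\mathcal Y_j=\{f_jP:P\in\mathcal X\}$. Given $\varepsilon>0$ and $\beta\in(0,1/2)$, we consider two problems.

**P1** Return laws $\mu_{P,j}$ such that, with probability at least $1-\beta$,
$$W(\mu_{P,j},f_jP)\le nL\varepsilon\qquad\text{for all }P\in\mathcal X\text{ and all }j\in[m].$$

**P2** Bound the probability of a linear safety property, simultaneously for all $P\in\mathcal X$.

An algorithm knows $\mathcal X,L,\varepsilon,\beta$ and learns about $f$ only by evaluating it. It may be randomised and adaptive. Let $N(\varepsilon,\beta)$ be the least $N$ such that some algorithm making at most $N$ evaluations solves P1 for every such network.

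## 3 Preliminaries

As in [7], a *$\rho$-covering* of a set of laws is a subset that has a member within distance $\rho$ of every law in the set.

To handle tails, fix a cube $K=\prod_i[a_i,a_i+B]$ with $B\ge\varepsilon$ and
$$\sum_{i=1}^n\Big(\int_{-\infty}^{a_i}\overline F_i+\int_{a_i+B}^{\infty}(1-\underline F_i)\Big)\le\frac{\varepsilon}{16}.$$
The coordinatewise projection $\kappa$ onto $K$ is 1-Lipschitz, and
$$W(P,\kappa P)\le\varepsilon/16\qquad(P\in\mathcal X).\tag{1}$$
For bounded inputs, $K$ can be any cube of side at least $\varepsilon$ containing the support. For Gaussian tails, $B$ grows like $\sqrt{\log(n/\varepsilon)}$.

By enlarging $K$ and rounding to a fine grid, we can bring all members of $\mathcal X$ arbitrarily close to laws on one finite set. Hence $\mathcal X$ has finite coverings of every positive radius.

### 3.1 Fractional coverings

An ordinary covering pays once for each of its members, even when they overlap almost completely. The following notion pays for shared mass only once.

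**Definition 2 (Fractional covering).** A finite measure $\nu$ on $\mathbb R^n$ is a *fractional $\rho$-covering* of $\mathcal X$ if for every $P\in\mathcal X$ there is a probability law $P'\le\nu$ with $W(P,P')\le\rho$. The infimum of $|\nu|$ over these measures is denoted $M(\rho)$.

The sum of the members of an ordinary covering is a fractional covering, so $M(\rho)$ is finite for $\rho>0$. Mixing two fractional coverings shows that $M$ is convex. It is therefore continuous on $(0,\infty)$.

For a known copula, coupling through the same $\mathbf U$ gives (cf. [1])
$$W(P,Q)\le\sum_iW(P^{(i)},Q^{(i)})\qquad(P,Q\in\mathcal X).\tag{2}$$
Thus $M(n\varepsilon)\le\prod_i|\hat{\mathcal X}_i|$ for any $\varepsilon$-coverings $\hat{\mathcal X}_i$.

### 3.2 Propagation with a shared sample

Algorithm 1 evaluates the network on one sample. It then uses rejection sampling to extract a subsample for each law of interest.

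> **Algorithm 1: Shared-sample propagation**
>
> **Input:** a finite measure $\nu$, laws $P'_1,\dots,P'_E\le\nu$, an integer $s$.
>
> 1. For $k=1,\dots,\lceil2s|\nu|\rceil$, independently draw $\mathbf x_k\sim\nu/|\nu|$ and $u_k$ uniform on $[0,1]$. Evaluate $f(\mathbf x_k)$.
> 2. For each $a\in[E]$, keep the first $s$ indices $k$ with $u_k\le\frac{dP'_a}{d\nu}(\mathbf x_k)$. Report failure if there are fewer than $s$.
> 3. Return the empirical laws $\mu_{a,j}$ of $f_j(\mathbf x_k)$ over the indices kept for $a$.

**Complexity.** The algorithm makes $\lceil2s|\nu|\rceil$ evaluations. Its evaluation points depend on neither $f$ nor $L$. By Lemma 1 below, $s$ needs to grow only logarithmically with $E$.

## 4 Main theoretical result

With a suitable fractional covering, Algorithm 1 is optimal up to a polynomial factor.

**Theorem 1.** *Let $\mathcal X$ be an input set with a known copula or with unknown dependence. Put $g=\lceil32nB/\varepsilon\rceil$ and $H=ng^2\log g+\log(3m/\beta)$. Then*
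$$(1-2\beta)\,M(n\varepsilon)\ \le\ N(\varepsilon,\beta)\ \le\ g^3H\,M(n\varepsilon).$$
*The upper bound is achieved by Algorithm 1, for every $L$-Lipschitz function $f$.*

The same radius $n\varepsilon$ appears on both sides. Since $M(n\varepsilon)\le\prod_i|\hat{\mathcal X}_i|$, the upper bound recovers the accuracy of [7, Theorem 1], now including sampling error.

We need four lemmas, proved in Appendix A. The first controls the sampling error.

**Lemma 1 (Shared sampling).** *Let $f$ be measurable and $0<\tau\le1/3$. With probability at least $1-3mEe^{-2s\tau^2}$, Algorithm 1 does not fail and $\sup|F_{\mu_{a,j}}-F_{f_jP'_a}|\le\tau$ for all $a$ and $j$.*

The second reduces $\mathcal X$ to finitely many laws.

**Lemma 2 (Generators).** *There are $P_1,\dots,P_E\in\kappa\mathcal X$, with $\log E\le ng^2\log g$, such that every member of $\kappa\mathcal X$ is within $\varepsilon/16$ of a mixture of them.*

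The third makes room for the other errors by shrinking the radius at polynomial cost.

**Lemma 3 (Refinement).** *The set $\kappa\mathcal X$ has a fractional $(n\varepsilon-\varepsilon/4)$-covering that is supported on $K$ and has mass at most $gM(n\varepsilon)/2$.*

The fourth shows that if no light fractional covering exists, a network can hide from any small set of evaluations.

**Lemma 4 (Hidden network).** *Let $\rho>0$ and $0<M'<M(\rho)$. There is a random pair $(P,h)$, where $P\in\mathcal X$ and $h:\mathbb R^n\to[0,\infty)$ is a 1-Lipschitz ReLU network, such that*
$$\int h\,dP>\rho\ \text{ always},\qquad\mathbb P\big(h(\mathbf z)\ne0\big)\le1/M'\ \text{ for every }\mathbf z\in\mathbb R^n.$$

*Proof (of Theorem 1). Upper bound.* Take $P_1,\dots,P_E$ from Lemma 2 and $\nu$ from Lemma 3. Choose $P'_a\le\nu$ with $W(P_a,P'_a)\le n\varepsilon-\varepsilon/4$. Run Algorithm 1 with $s=\lceil g^2H/32\rceil$. The number of evaluations is at most
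$$sgM(n\varepsilon)+1\le g^3HM(n\varepsilon).$$

Apply Lemma 1 with $\tau=4/g$. Since $2s\tau^2\ge H\ge\log(3mE/\beta)$, its conclusion holds with probability at least $1-\beta$. The set $f_j(K)$ lies in an interval of length $nLB$, so on this event
$$W(\mu_{a,j},f_jP'_a)\le nLB\tau\le L\varepsilon/8\qquad\text{for all }a,j.$$

For $P\in\mathcal X$, choose mixture weights $w_a$ with $W(\kappa P,\sum_aw_aP_a)\le\varepsilon/16$, and set $\mu_{P,j}=\sum_aw_a\mu_{a,j}$. By (1), convexity and the triangle inequality,
$$W(f_jP,\mu_{P,j})\le L\Big(\frac\varepsilon{16}+\frac\varepsilon{16}+n\varepsilon-\frac\varepsilon4\Big)+\frac{L\varepsilon}8=nL\varepsilon.$$

*Lower bound.* Suppose an algorithm solves P1 with at most $N$ evaluations. Draw $(P,h)$ from Lemma 4 with $\rho=n\varepsilon$, independently of the algorithm's random seed. Let $f^\pm$ be the network with first output $\pm Lh$ and all other outputs zero.

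Run the algorithm on the zero network. The points it evaluates are independent of $h$. Hence $h$ vanishes at all of them with probability at least $1-N/M'$. On this event, induction on the evaluations shows that the runs on $f^+$ and $f^-$ with the same seed coincide with the run on zero. They therefore return the same $\mu_{P,1}$.

The means of $f_1^+P$ and $f_1^-P$ differ by more than $2nL\varepsilon$, so at least one of these two runs is wrong. Each is wrong with probability at most $\beta$. Thus $1-N/M'\le2\beta$. Letting $M'\uparrow M(n\varepsilon)$ completes the proof. □

## 5 Practical considerations

### 5.1 Coverings of the output sets

A solution of P1 gives a set $\{\mu_{P,j}:P\in\mathcal X\}$ within Hausdorff distance $nL\varepsilon$ of $\mathcal Y_j$. Like the empirical laws returned in [7], its members need not belong to $\mathcal Y_j$.

To select a covering by true output laws, run the method at precision $\varepsilon/3$, with the corresponding $B$. By Lemma 5 in Appendix A, the laws $\mu_{P,j}$ fall into at most $4^{\lceil6B/\varepsilon\rceil}$ classes of diameter at most $nL\varepsilon/3$. Pick one input law $P$ for each class. By the triangle inequality, the corresponding laws $f_jP$ form an $nL\varepsilon$-covering of $\mathcal Y_j$.

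The lower bound also applies to algorithms that return only a set $\hat{\mathcal Y}_1$, without labelling its members by input laws. Suppose that every member of $\mathcal Y_1$ must be within $L\rho_1$ of a returned law, and every returned law within $L\rho_2$ of a member of $\mathcal Y_1$. Apply Lemma 4 with $\rho=\rho_1+\rho_2$. For the zero network, all returned means must be at most $L\rho_2$. For $f^+$, some returned mean must exceed $L\rho_2$. The argument above gives $N\ge(1-2\beta)M(\rho_1+\rho_2)$. Coverings in the strict sense of [7] are the case $\rho_2=0$.

### 5.2 Evaluations and running time

Theorem 1 does not count the work of constructing $\nu$ or of step 2 of Algorithm 1. Some such exclusion is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Take independent Bernoulli inputs with parameters $t_i/n$, where $t_i\in[0,1]$. The measure $(\delta_0+\delta_1/n)^{\otimes n}$ dominates all their joint laws, so $M(0)\le e$. For a graph $G$ on $[n]$, the network
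$$f(\mathbf x)=\sum_{ij\in G}\Big(\frac{x_i+x_j}{n}-2(x_i+x_j-1)_+\Big)$$
is $2n$-Lipschitz. Its mean is $n^{-2}\sum_{ij\in G}(t_i+t_j-2t_it_j)$, whose maximum is $\mathrm{MaxCut}(G)/n^2$.

With $\varepsilon=1/(5n^4)$ we have $nL\varepsilon<1/(2n^2)$. An explicit list of discrete laws within Hausdorff distance $nL\varepsilon$ of $\mathcal Y_1$ therefore determines $\mathrm{MaxCut}(G)$. Producing such a list is NP-hard, although polynomially many evaluations suffice.

## 6 Constructing fractional coverings of p-boxes

We now evaluate $M$. The two theorems of this section are proved in Appendix B.

**Non-parametric p-boxes.** Let $A=\frac1n\sum_i\int(\overline F_i-\underline F_i)$ be the mean area of the p-boxes.

**Theorem 2.** *For any known copula and $0<\varepsilon\le A/2$,*
$$M(n\varepsilon)\le e\sqrt n\,\Big(\frac{A}{2e\varepsilon}\Big)^ne^{2n\varepsilon/A}.$$
*Moreover, for any known copula:*

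1. *If each $\mathcal X_i$ consists of all laws on $[0,A]$, then $M(n\varepsilon)\ge(A/(2e\varepsilon))^ne^{2n\varepsilon/A}$.*
2. *If each $\mathcal X_i$ is non-parametric with $\underline F_i(x)=\overline F_i(x-A)$, then $M(n\varepsilon)\ge(A/(2e\varepsilon))^n$.*

Case 2 includes the envelope of a Gaussian with uncertain mean. For comparison, sampling random intervals [14] and searching each resulting box on a product grid gives a base of about $A/(2\varepsilon)$. For small $\varepsilon/A$, Theorem 2 divides this base by $e$ and shows that in these cases no method does better.

Ordinary coverings are far larger. A non-parametric p-box of positive area contains a rectangle $[x_0,x_0+a]\times[y_0,y_0+b]$ between its boundaries. Split $[x_0,x_0+a)$ into $k=\lfloor ab/(8\varepsilon)\rfloor$ equal intervals. For each $\sigma\in\{0,1\}^k$, some admissible CDF equals $y_0+b(j-1+\sigma_j)/k$ on the $j$-th interval, for every $j$. Two such CDFs in one $\varepsilon$-ball differ in at most $k/4$ bits. By Hoeffding's inequality, a ball contains at most a fraction $e^{-k/8}$ of them. On $n$ copies of this p-box, the product algorithm therefore needs at least $e^{nk/8}=\exp(\Omega(n/\varepsilon))$ evaluations.

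**Independent inputs.** Suppose the inputs are independent and share one p-box $\mathcal X_1$, parametric or not. Their laws may differ from one another.

Take laws $P_1,\dots,P_k\in\mathcal X_1$ and a random index $\Theta$ with law $\pi$ on $[k]$. Let $Y$ have law $S_a$ given $\Theta=a$, and write $I$ for mutual information. Define
$$R_\pi(\varepsilon)=\inf_{S_1,\dots,S_k}\Big\{I(\Theta;Y):\ \sum_a\pi_aW(P_a,S_a)\le\varepsilon\Big\}.$$
Let $R(\varepsilon)$ be the supremum of $R_\pi(\varepsilon)$ over $k$, the laws $P_a$, and $\pi$.

**Theorem 3.** *For each $\varepsilon>0$ we have $M(n\varepsilon)\ge e^{nR(\varepsilon)}$ for all $n$, and $M(n\varepsilon)=e^{nR(\varepsilon)+o(n)}$ as $n\to\infty$. If the boundary laws have finite variance, then for fixed $m$ and $\beta$,*
$$N(\varepsilon,\beta)=e^{nR(\varepsilon)+o(n)}.$$

**Parametric p-boxes.** Let input $i$ be Gaussian with variance $\sigma_i^2$ and mean in an interval of length $\Delta_i$. The pointwise supremum of these densities has integral $1+\Delta_i/(\sigma_i\sqrt{2\pi})$. For independent inputs, the product of the suprema is a fractional $0$-covering, as in [19], of mass
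$$M_0=\prod_i\Big(1+\frac{\Delta_i}{\sigma_i\sqrt{2\pi}}\Big).\tag{3}$$
This mass does not depend on $\varepsilon$.

## 7 Property verification

A linear safety property can be written as $\psi(\mathbf x)\le0$, where $\psi=\max_k(\langle\mathbf c_k,f\rangle-v_k)$ is again a ReLU network. Let $L_\psi$ bound its Lipschitz constant.

**General inputs.** Solve P1 for $\psi$, obtaining laws $\mu_P$. With probability at least $1-\beta$, for all $P\in\mathcal X$ and $\gamma>0$,
$$F_{\mu_P}(-\gamma)-\frac{nL_\psi\varepsilon}{\gamma}\ \le\ P(\psi\le0)\ \le\ F_{\mu_P}(\gamma)+\frac{nL_\psi\varepsilon}{\gamma}.$$
Indeed, on $[0,\gamma]$ the difference $F_{\psi P}-F_{\mu_P}$ is at least $P(\psi\le0)-F_{\mu_P}(\gamma)$, and its integral is at most $nL_\psi\varepsilon$. The interval $[-\gamma,0]$ gives the other inequality. This solves P2.

**Gaussian inputs.** In the setting of (3), Lemma 1 alone gives a bound with no Lipschitz constant. Divide each range of means into $k$ equal parts, and let the $P'_a$ be the $k^n$ Gaussians with means at the midpoints.

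Two Gaussians with the same covariance, whose means are at Mahalanobis distance $d$, are within $d/\sqrt{2\pi}$ in total variation. So after $\lceil2sM_0\rceil$ evaluations, with probability at least $1-3k^ne^{-2s\tau^2}$, every CDF $F_{\psi P}$ is known in the supremum norm up to
$$\tau+\frac{1}{2k\sqrt{2\pi}}\Big(\sum_i\frac{\Delta_i^2}{\sigma_i^2}\Big)^{1/2}.\tag{4}$$

## 8 Examples

We evaluate our bounds on the two input models of [7]. These figures are calculations, and we have not run experiments.

**Toy example.** There are two inputs $\mathcal N(\mu\in[0,1],1)$, and $\varepsilon=0.005$. A product of $\varepsilon$-coverings has at least $10^4$ members, whereas $M_0<1.96$. For the full non-parametric envelopes, Theorem 2 gives $1353\le M(n\varepsilon)\le5308$.

**ACAS Xu.** Here $n=5$ and $\Delta_i/\sigma_i=0.012$. The product algorithm uses $5292$ laws and $5.292\times10^6$ evaluations, and [7] reports the resulting probabilities as estimates without a guarantee.

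In contrast, $M_0<1.025$. Take $k=20$, $s=2.5\times10^6$ and $\tau=0.0021$ in (4). Then fewer than $5.13\times10^6$ evaluations determine the probability of a property within $0.0024$, simultaneously for all laws in the parametric p-box, with confidence above $0.99$.

## 9 Future work

1. *The polynomial factor.* We have not optimised $g^3H$, and its true order is open.
2. *Imprecise copulas.* The proofs of Lemmas 1, 3 and 4 apply to any set of copulas. An analogue of Lemma 2 would extend Theorem 1 to the model of [18].
3. *Access to the weights.* The networks of Lemma 4 can be large, and the lower bound does not apply to methods that inspect the weights.

## 10 Conclusions

Up to a polynomial factor, the number of evaluations needed to propagate p-boxes with error $nL\varepsilon$ is the fractional covering number $M(n\varepsilon)$. This removes the independence assumption of [7] and lowers its cost to the optimum. For non-parametric p-boxes, the exponent per input falls from order $1/\varepsilon$ to order $\log(1/\varepsilon)$. For independent copies of a p-box, exponential growth in $n$ is unavoidable whenever $R(\varepsilon)>0$.

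## References

1. Alfonsi, A., Jourdain, B.: A remark on the optimal transport between two probability measures sharing the same copula. Statist. Probab. Lett. **84** (2014)
2. Artstein-Avidan, S., Slomka, B.A.: On weighted covering numbers and the Levi–Hadwiger conjecture. arXiv:1310.7892 (2013)
3. Bakhvalov, N.S.: On approximate calculation of integrals. Vestnik MGU **4**, 3–18 (1959)
4. Beh, J., Morio, J.: Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831 (2026)
5. Chatterjee, S., Diaconis, P.: The sample size required in importance sampling. Ann. Appl. Probab. **28**(2) (2018)
6. Chen, F., Foster, D.J., Han, Y., Qian, J., Rakhlin, A., Xu, Y.: Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. In: NeurIPS (2024)
7. Chwiałkowski, M., Goubault, E., Putot, S.: Probabilistic verification of neural networks with sampling-based Probability Box propagation.
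8. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)
9. Ferson, S., Kreinovich, V., Ginzburg, L., Myers, D., Sentz, K.: Constructing probability boxes and Dempster–Shafer structures. Sandia Report (2003)
10. Fetz, T., Oberguggenberger, M.: Imprecise random variables, random sets, and Monte Carlo simulation. Int. J. Approx. Reason. **78** (2016)
11. Figueiredo, E., Adams, S., Mohajerin Esfahani, P., Laurenti, L.: Efficient uncertainty propagation with guarantees in Wasserstein distance. arXiv:2506.08689 (2025)
12. Goubault, E., Putot, S.: A zonotopic Dempster–Shafer approach to the quantitative verification of neural networks. In: FM 2024, pp. 324–342 (2024)
13. Heinrich, S., Sindambiwe, E.: Monte Carlo complexity of parametric integration. J. Complexity **15** (1999)
14. Joslyn, C., Kreinovich, V.: Convergence properties of an interval probabilistic approach to system reliability estimation. Int. J. Gen. Syst. **34** (2005)
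15. Kofnov, A., Kapla, D., Bartocci, E., Bura, E.: Exact upper and lower bounds for the output distribution of neural networks with random inputs. arXiv:2502.11672 (2025)
16. Leinster, T., Meckes, M.W.: The magnitude of a metric space: from category theory to geometric measure theory. arXiv:1606.00095 (2016)
17. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18**(3), 1269–1283 (1990)
18. Pifarre-Esquerda, F., Goubault, E., Putot, S.: Propagation of interval belief structures and imprecise copulas for neural network verification. arXiv:2606.30105 (2026)
19. Shtarkov, Y.M.: Universal sequential coding of single messages. Probl. Inf. Transm. **23**(3) (1987)
20. Steinberg, Y., Verdú, S.: Simulation of random processes and rate-distortion theory. IEEE Trans. Inf. Theory **42**(1) (1996)
21. Troffaes, M.C.M.: Imprecise Monte Carlo simulation and iterative importance sampling for the estimation of lower previsions. Int. J. Approx. Reason. **101**, 31–48 (2018)

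## A Proofs of the lemmas

*Proof (of Lemma 1).* Extend the sequence $(\mathbf x_k,u_k)$ indefinitely and fix $a$. The probability that index $k$ is accepted and $\mathbf x_k\in S$ equals $P'_a(S)/|\nu|$. Thus each index is accepted with probability $1/|\nu|$, and the accepted points are i.i.d. with law $P'_a$.

The number accepted among the first $\lceil2s|\nu|\rceil$ indices is binomial with mean at least $2s$. By Chernoff's bound, it is below $s$ with probability at most $e^{-s/4}\le e^{-2s\tau^2}$.

By [17], the empirical CDF of $s$ i.i.d. real samples differs from the true CDF by more than $\tau$ in the supremum norm with probability at most $2e^{-2s\tau^2}$. A union bound over $a$ and $j$ gives total failure probability at most $E(1+2m)e^{-2s\tau^2}$. □

For Lemma 2 we use the usual counting argument for monotone functions.

**Lemma 5.** *For every integer $k\ge1$, the laws on an interval of length $b$ can be partitioned into at most $4^k$ classes of diameter at most $2b/k$.*

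*Proof.* Split the interval into $k$ equal cells, numbered $0,\dots,k-1$. Classify a law by the numbers $c_1\le\dots\le c_{k-1}$ of the cells containing its quantiles at $1/k,\dots,(k-1)/k$. There are at most $\binom{2k-2}{k-1}\le4^k$ classes.

Put $c_0=0$ and $c_k=k-1$. Two quantile functions in the same class differ by at most $(c_j-c_{j-1}+1)b/k$ on $((j-1)/k,j/k)$. Integrating and summing over $j$ gives at most $2b/k$. □

*Proof (of Lemma 2).* Note that $2nB/g\le\varepsilon/16$.

*Known copula.* The coordinates $\kappa_i$ of $\kappa$ are monotone, so (2) also holds on $\kappa\mathcal X$. Classify each marginal using Lemma 5 with $k=g$. This splits $\kappa\mathcal X$ into at most $4^{ng}\le g^{ng^2}$ classes of diameter at most $2nB/g$. Take one law from each class.

*Unknown dependence.* Split $K$ into $g^n$ equal cubes. Let $\mathcal S$ be the set of empirical laws of $g^2$ cube centres, with repetitions allowed. Then $|\mathcal S|\le g^{ng^2}$. For each $S\in\mathcal S$, choose $T(S)\in\kappa\mathcal X$ with
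$$W(S,T(S))\le\inf_{Q\in\kappa\mathcal X}W(S,Q)+\frac{nB}{2g}.$$
The laws $T(S)$ are the generators.

Fix $P\in\mathcal X$. For any $S\in\mathcal S$, draw $\mathbf Z\sim S$. Given $\mathbf Z$, draw each $X_i$ according to the monotone coupling of $S^{(i)}$ and $P^{(i)}$. The law of $\mathbf X$ belongs to $\mathcal X$ because it has the marginals of $P$. Each pair $(Z_i,\kappa_iX_i)$ is a monotone, hence optimal, coupling. Therefore
$$\inf_{Q\in\kappa\mathcal X}W(S,Q)\le\sum_iW(S^{(i)},\kappa_iP^{(i)}).\tag{5}$$

Now let $S$ be the random empirical law of $g^2$ independent samples from $\kappa P$, each rounded to the centre of its cube. Rounding moves each coordinate by at most $B/(2g)$, so $W(\kappa P,\mathbb ES)\le nB/(2g)$.

Before rounding, each marginal empirical CDF has standard deviation at most $1/(2g)$ at every point. Hence each term on the right of (5) has expectation at most $B/(2g)+B/(2g)$. By convexity,
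$$W(\kappa P,\mathbb E\,T(S))\le W(\kappa P,\mathbb ES)+\mathbb E\,W(S,T(S))\le\frac{nB}{2g}+\frac{nB}{g}+\frac{nB}{2g}=\frac{2nB}g.$$
The law $\mathbb E\,T(S)$ is the required mixture. □

*Proof (of Lemma 3).* Take a fractional $n\varepsilon$-covering of $\mathcal X$ of mass at most $2M(n\varepsilon)$. Its image $\nu_0$ under $\kappa$ is a fractional $n\varepsilon$-covering of $\kappa\mathcal X$.

Call a number $2^j\varepsilon/2\le B$, with $j\ge0$ an integer, a *step*. Let $V$ consist of $0$ and all vectors $\pm\ell\mathbf e_i$, where $\ell$ is a step and $\mathbf e_i$ is a coordinate vector. Then
$$|V|\le1+2n\big(2+\log_2(B/\varepsilon)\big)\le7nB/\varepsilon\le g/4.$$
Let $\nu$ be the sum of the translates of $\nu_0$ by the vectors of $V$, restricted to $K$. Its mass is at most $gM(n\varepsilon)/2$.

Given $P\in\kappa\mathcal X$, couple $\mathbf X\sim P$ with a vector $\mathbf Y$ whose law is at most $\nu_0$, so that $\mathbb E\|\mathbf X-\mathbf Y\|\le n\varepsilon$. Let $d=\max_i|X_i-Y_i|\le B$, and define $\mathbf Y'$ as follows.

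- If $d<\varepsilon/2$, put $\mathbf Y'=\mathbf Y$.
- Otherwise, take the first coordinate attaining $d$ and move it towards $\mathbf X$ by the largest step not exceeding $d$. This step is at least $d/2$.

In both cases $\mathbf Y'\in K$ and $\mathbf Y'-\mathbf Y\in V$, so the law of $\mathbf Y'$ is at most $\nu$. In both cases the distance to $\mathbf X$ falls by at least $d/2-\varepsilon/4$. Since $d\ge\|\mathbf X-\mathbf Y\|/n$,
$$\mathbb E\|\mathbf X-\mathbf Y'\|\le\Big(1-\frac1{2n}\Big)n\varepsilon+\frac\varepsilon4=n\varepsilon-\frac\varepsilon4.\qquad□$$

*Proof (of Lemma 4). Discretisation.* By continuity, choose $\eta>0$ with $M(\rho+7\eta)>M'$, and put $d=\rho+4\eta$. Choose a cube whose projection $\kappa'$ satisfies $W(P,\kappa'P)\le\eta$ for all $P\in\mathcal X$. Let $\Gamma$ be a finite subset of this cube that comes within $\eta$ of each of its points. Let $r(\mathbf z)$ be a point of $\Gamma$ nearest to $\kappa'\mathbf z$, with ties broken in a fixed order.

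Take a finite $\eta$-covering $P_1,\dots,P_k$ of $\mathcal X$ and put $S_a=rP_a$. Then $W(P_a,S_a)\le2\eta$.

*A linear program.* Minimise $\sum_y\nu(y)$ over non-negative variables $\nu(y)$ and $\gamma_a(x,y)$, with $x,y\in\Gamma$ and $a\in[k]$, subject to
$$\sum_y\gamma_a(x,y)=S_a(x),\qquad\sum_x\gamma_a(x,y)\le\nu(y),\qquad\sum_{x,y}\gamma_a(x,y)\|x-y\|\le d.$$
The program is feasible, using the diagonal couplings. Every feasible $\nu$ is a fractional $(d+3\eta)$-covering of $\mathcal X$, so the optimal value exceeds $M'$.

By linear programming duality, there are $u_a(x)\in\mathbb R$, $v_a(y)\ge0$ and $\lambda_a\ge0$ such that
$$\sum_av_a(y)\le1,\qquad u_a(x)\le v_a(y)+\lambda_a\|x-y\|,\qquad\sum_a\Big(\int u_a\,dS_a-\lambda_ad\Big)>M'.\tag{6}$$
Increasing the $\lambda_a$ slightly preserves (6), so we may assume that they are all positive.

*The network.* Define
$$\varphi_a(\mathbf z)=\max_{x\in\Gamma}\big(u_a(x)/\lambda_a-\|x-\mathbf z\|\big).$$
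This function is 1-Lipschitz. It is a ReLU network, since it is built from affine maps, absolute values and finitely many maxima. On $\Gamma$ we have $u_a\le\lambda_a\varphi_a\le v_a$. Projecting $\mathbf z$ onto the cube does not increase its distance to any $x\in\Gamma$. Hence, for every $\mathbf z\in\mathbb R^n$,
$$\varphi_a(\mathbf z)\le\varphi_a(\kappa'\mathbf z)\le\varphi_a(r(\mathbf z))+\eta\le v_a(r(\mathbf z))/\lambda_a+\eta.\tag{7}$$

Put $b_a=(\int\varphi_a\,dS_a-d)_+$ and $Z=\sum_a\lambda_ab_a$. By (6), $Z>M'$. Choose $a$ with probability $\lambda_ab_a/Z$, then choose $c$ uniformly in $[0,b_a]$. Set
$$P=P_a,\qquad h=(\varphi_a-\eta-c)_+.$$

The chosen index has $b_a>0$, so
$$\int h\,dP_a\ge\int\varphi_a\,dS_a-2\eta-\eta-b_a=d-3\eta>\rho.$$
By (7), $h(\mathbf z)\ne0$ requires $c<v_a(r(\mathbf z))/\lambda_a$. The pair $(a,c)$ has density $\lambda_a/Z$, and therefore
$$\mathbb P\big(h(\mathbf z)\ne0\big)\le\sum_a\frac{\lambda_a}{Z}\cdot\frac{v_a(r(\mathbf z))}{\lambda_a}\le\frac1Z<\frac1{M'}.\qquad□$$

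## B Sizes of fractional coverings

For a box $D=\prod_i[a_i,b_i]$ and $\lambda\ge0$, let
$$\omega_\lambda=\bigotimes_i\tfrac12\big(\delta_{a_i}+\delta_{b_i}+\lambda\,\mathrm{Leb}|_{[a_i,b_i]}\big).$$
This is the weight measure of a box from the theory of magnitude [16]. Its mass is $\prod_i(1+\lambda(b_i-a_i)/2)$. We average it over $\lambda$.

**Lemma 6.** *For $r>0$, the measure $\nu_{D,r}=\int_0^\infty re^{-\lambda r}\omega_\lambda\,d\lambda$ gives mass at least $1$ to every closed $\ell_1$-ball of radius $r$ centred in $D$.*

*Proof.* Fix $\mathbf x\in D$. Let $\xi_1,\dots,\xi_n$ be independent with density $e^{-|z|}/2$, and let $\mathbf Y_\lambda$ be the projection of $\mathbf x+\boldsymbol\xi/\lambda$ onto $D$. Computing the interior density and the two atoms in each coordinate shows that
$$\mathbf Y_\lambda\ \text{ has law }\ e^{-\lambda\|\mathbf y-\mathbf x\|}\,\omega_\lambda(d\mathbf y).\tag{8}$$

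Let $d_i$ be the distance from $x_i$ to the endpoint of $[a_i,b_i]$ in the direction of $\xi_i$. Put
$$G(\lambda)=\lambda\|\mathbf Y_\lambda-\mathbf x\|=\sum_i\min(|\xi_i|,\lambda d_i).$$
This function is continuous, non-decreasing and bounded, with $G(0)=0$. So the equation $G(\lambda)=\lambda r$ has a largest solution $\lambda_*\ge0$. For $\lambda\ge\lambda_*$ we have $\lambda_*r\le G(\lambda)\le\lambda r$. By (8), the mass of the ball around $\mathbf x$ is
$$\mathbb E\int_0^\infty re^{G(\lambda)-\lambda r}\,\mathbf 1\{G(\lambda)\le\lambda r\}\,d\lambda\ \ge\ \mathbb E\int_{\lambda_*}^\infty re^{(\lambda_*-\lambda)r}\,d\lambda=1.\qquad□$$

*Proof (of Theorem 2). Upper bound.* Put $t=2\varepsilon/A$. Let $q_i^-\le q_i^+$ be the quantile functions of $\overline F_i$ and $\underline F_i$. Define the random box and radius
$$D=\prod_i[q_i^-(U_i),q_i^+(U_i)],\qquad r=\frac t2\sum_i\big(q_i^+(U_i)-q_i^-(U_i)\big).$$
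Then $\mathbb Er=tnA/2=n\varepsilon$. Let $\nu=\mathbb E\,\nu_{D,r}$. When $r=0$ the box is a point, and $\nu_{D,0}$ means the unit mass at that point.

Every $P\in\mathcal X$ is the law of a vector $\mathbf X=(q_{P^{(i)}}(U_i))_i$, which lies in $D$. Given $\mathbf U$, draw $\mathbf Y$ from $\nu_{D,r}$, restricted to the ball of radius $r$ around $\mathbf X$ and normalised. By Lemma 6, the normalising mass is at least $1$, so the law of $\mathbf Y$ is at most $\nu$. Also $\mathbb E\|\mathbf X-\mathbf Y\|\le n\varepsilon$. Thus $\nu$ is a fractional $n\varepsilon$-covering.

For $r>0$, the AM–GM inequality and the substitution $z=\lambda r$ give
$$|\nu_{D,r}|\le\int_0^\infty e^{-z}\Big(1+\frac z{tn}\Big)^ndz\le\frac{n!\,e^{tn}}{(tn)^n}\le e\sqrt n\,\Big(\frac{e^{t-1}}t\Big)^n.$$
The last step uses $n!\le e\sqrt n\,(n/e)^n$. The right side is at least $1$, so the bound also holds for $r=0$. Averaging over $\mathbf U$ gives the claim.

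*Lower bounds.* Let $\nu$ be any fractional $n\varepsilon$-covering. Suppose some $P\in\mathcal X$ is supported on a closed set $Z$, and take $P'\le\nu$ within $n\varepsilon$ of $P$. Then $\int\operatorname{dist}(\mathbf y,Z)\,dP'\le n\varepsilon$, and Jensen's inequality gives
$$\int e^{-\lambda\operatorname{dist}(\mathbf y,Z)}\,\nu(d\mathbf y)\ge e^{-\lambda n\varepsilon}\qquad(\lambda\ge0).\tag{9}$$

In case 1, take $Z=\{\mathbf x\}$ with $\mathbf x\in D=[0,A]^n$, and integrate (9) against $\omega_\lambda(d\mathbf x)$. By (8), $\int e^{-\lambda\|\mathbf x-\mathbf y\|}\omega_\lambda(d\mathbf x)=1$ for $\mathbf y\in D$. Projecting onto $D$ shows that this integral is at most $1$ for all other $\mathbf y$. Hence
$$|\nu|\ge(1+\lambda A/2)^ne^{-\lambda n\varepsilon}.$$
The choice $\lambda=1/\varepsilon-2/A$ gives the claim.

In case 2, $q_i^+=q_i^-+A$. For $\theta\in[0,A)^n$, round $q_i^-$ upwards to the lattice $\theta_i+A\mathbb Z$. The result is non-decreasing and lies between $q_i^-$ and $q_i^+$, so it defines a law in $\mathcal X_i$. Thus (9) applies to $Z=\theta+A\mathbb Z^n$. For each $\mathbf y$, the average of the integrand over $\theta$ is at most $(2/(\lambda A))^n$. The choice $\lambda=1/\varepsilon$ gives $|\nu|\ge(A/(2e\varepsilon))^n$. □

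*Proof (of Theorem 3).* We use three standard facts [8]:

- Mutual information is convex in the conditional law of $Y$ given $\Theta$.
- $I(\Theta;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|\Theta}\,\|\,Q)$ for every law $Q$.
- $I(\boldsymbol\Theta;\mathbf Y)\ge\sum_iI(\Theta_i;Y_i)$ when the $\Theta_i$ are independent.

The first fact and the convexity of $W$ show that $R_\pi$ is convex. It is also non-increasing.

*Lower bound.* Let $\nu$ be a fractional $n\varepsilon$-covering, and fix $P_1,\dots,P_k$ and $\pi$. Draw $\Theta_1,\dots,\Theta_n$ independently from $\pi$. Given them, draw $\mathbf Y$ from a law $P'_{\boldsymbol\Theta}\le\nu$ within $n\varepsilon$ of $\bigotimes_iP_{\Theta_i}$.

Let $S_{i,a}$ be the law of $Y_i$ given $\Theta_i=a$, and put $\varepsilon_i=\sum_a\pi_aW(P_a,S_{i,a})$. By convexity of $W$ and additivity of the $\ell_1$ norm,
$$\sum_i\varepsilon_i\le\mathbb E\sum_iW\big(P_{\Theta_i},(P'_{\boldsymbol\Theta})^{(i)}\big)\le n\varepsilon.$$
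The density of $P'_{\boldsymbol\Theta}$ with respect to $Q=\nu/|\nu|$ is at most $|\nu|$. Hence
$$\log|\nu|\ge I(\boldsymbol\Theta;\mathbf Y)\ge\sum_iR_\pi(\varepsilon_i)\ge nR_\pi(\varepsilon).$$
This proves $M(n\varepsilon)\ge e^{nR(\varepsilon)}$. In particular $R$ is finite on $(0,\infty)$. As a supremum of convex functions it is convex, and hence continuous there.

*Upper bound.* Fix $0<\eta<\varepsilon/2$ and a finite $\eta$-covering $P_1,\dots,P_k$ of $\mathcal X_1$. Put $J=R(\varepsilon-2\eta)+2\eta$. Words in $[k]^n$ have at most $(n+1)^k$ different vectors $\pi$ of letter frequencies. For each such $\pi$, choose laws $S_a^\pi$ with
$$\sum_a\pi_aW(P_a,S_a^\pi)\le\varepsilon-2\eta,\qquad I(\Theta;Y)\le J-\eta.$$
Put $Q_\pi=\sum_a\pi_aS_a^\pi$ and
$$\nu=\delta_0+e^{nJ}\sum_\pi Q_\pi^{\otimes n}.$$

Consider a word $\theta$ with frequencies $\pi$. Take independent pairs $(X_i,Y_i)$ that optimally couple $P_{\theta_i}$ and $S^\pi_{\theta_i}$. Then $\mathbb E\|\mathbf X-\mathbf Y\|\le n(\varepsilon-2\eta)$. Let
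$$\iota_i=\log\frac{dS^\pi_{\theta_i}}{dQ_\pi}(Y_i),\qquad\text{so that}\qquad\sum_i\mathbb E\iota_i\le n(J-\eta).$$
Since $\pi_{\theta_i}\ge1/n$, we have $\iota_i\le\log n$. Also $\mathbb P(\iota_i<-z)\le e^{-z}$ for $z\ge0$. Therefore $\mathbb E\iota_i^2\le\log^2n+2$. By Chebyshev's inequality, the event $\mathcal B=\{\sum_i\iota_i>nJ\}$ has probability at most $(\log^2n+2)/(n\eta^2)$.

Outside $\mathcal B$, the density of $\mathbf Y$ with respect to $Q_\pi^{\otimes n}$ is at most $e^{nJ}$. Replacing $\mathbf Y$ by $0$ on $\mathcal B$ therefore gives a law that is at most $\nu$. The replacement adds at most $\sum_i\mathbb E[|X_i|\mathbf 1_{\mathcal B}]$ to the transport cost. This is $o(n)$ uniformly in $\theta$, because the $X_i$ have only finitely many possible laws, all integrable.

For large $n$, each $\bigotimes_iP_{\theta_i}$ is thus within $n(\varepsilon-\eta)$ of a law below $\nu$. By (2), every member of $\mathcal X$ is within $n\eta$ of such a product. Hence
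$$M(n\varepsilon)\le1+(n+1)^ke^{nJ}.$$
Letting $n\to\infty$ and then $\eta\to0$ gives $\limsup_n\frac1n\log M(n\varepsilon)\le R(\varepsilon)$.

Finally, if the boundary laws have finite variance, their tail integrals beyond $\pm b$ are $O(1/b)$. For fixed $\varepsilon$ we can then take $B=O(n)$. The factor $g^3H$ is polynomial in $n$, and Theorem 1 gives the statement about $N(\varepsilon,\beta)$. □
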